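# Commitment Without Profiles: The Exact Price of Unknown Attackers in Stackelberg Security Games

Claude

*Autonomous unpublished manuscript*

No-regret algorithms for repeated Stackelberg security games start from a finite list of attacker types, and there is a game in which such a list is indispensable. We ask what the list is worth in a *given* game. Suppose the defender knows only a bound $C$ on the ratio between an attacker's sensitivities to coverage at different targets. Under the usual assumptions on payoffs and schedules, the minimax regret per round converges to exactly $\max\{0,\theta-V\}$, where $\theta$ is the defender's best payoff from an uncovered target and $V$ is his maximin value. This price vanishes in every game once the defender has an $\epsilon$ fraction more resources than his benchmark. The worst-case regret over $T$ rounds with $n$ targets is then $\Theta(\sqrt{Tn(\log(1/\epsilon)+\log n\log C)})$. With extra resources but no bound on $C$, the worst-case price is exactly $(1-\frac1{n-1})^{n-1}$ per round.

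## 1. INTRODUCTION

In a *Stackelberg security game*, a *defender* announces a randomized protection of $n$ targets, and an *attacker* strikes the target that suits him best. Which protection is good depends on the attacker's payoffs, or *type*.

Balcan, Blum, Haghtalab, and Procaccia [2015] showed that the defender need not know who will attack next. If the attackers come from a known list of $k$ types, he can asymptotically match the best fixed strategy in hindsight, whatever the sequence. They also justified the list, by constructing a three-target game in which a defender without one has linear regret.

That theorem concerns one game, and an unusual one: the defender's payoffs do not depend on coverage. It does not tell an agency whether *its* game can be learned without profiling attackers, or how much is lost if not.

### 1.1. Model and Conceptual Contributions

We keep the online model of Balcan et al. and discard the list. Our question is:

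> *In a given security game, what is the price of not knowing the attacker types, and how many extra resources make up for it?*

An attacker's *sensitivity* at a target is the amount he loses when it is covered. His *spread* is the ratio of his largest sensitivity to his smallest. We mostly assume that spreads are at most $C$. This restricts neither the number of types nor the precision of their payoffs, and every round may bring a new type. Indeed, the impossibility persists for $C=1$.

Call a target a *decoy* if losing it unguarded is strictly better for the defender than his maximin value. A well-informed defender can steer attackers to a decoy by giving every other target just enough coverage. We show that this is the only thing that an uninformed defender cannot learn to do.

### 1.2. Overview of Our Results

Let the defender's payoffs lie in $[0,1]$. The *decoy gap* $\Gamma$ is the amount by which the best decoy exceeds the maximin value, or $0$ if there is no decoy. Our main result (Theorems 5.1 and 7.1) is that the minimax regret of every standard game (see Section 2) satisfies

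$$\Gamma T\;\le\;R_T\;\le\;\Gamma T+O\Big(\sqrt{Tn\log T\log 2C}\Big).$$

So no-regret learning without a list is possible *if and only if there is no decoy*. For example, let one guard protect three targets whose loss costs $1$, $1$, and $x\le1$. The price is then $\max\{0,\frac12-x\}$ per round. It is the same if the defender observes only the attacked target (Theorem 6.1).

Next, give the defender a small edge by scaling the benchmark's coverage by $1-\epsilon$. The linear term disappears in every game, and the regret is

$$O\Big(\sqrt{Tn\,\big(\log(1/\epsilon)+\log n\log 2C\big)}\Big)$$

(Theorem 5.2). An edge of $2^{-o(T)}$ therefore replaces the list. For $C\ge2$ and large $T$, the bound is tight in all four parameters, including the product of logarithms (Theorem 7.2).

Finally, some bound on the spread is necessary. Without one, the worst-case price under any positive edge is exactly $(1-\frac1{n-1})^{n-1}$, which tends to $1/e$ (Theorem 7.3).

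### 1.3. Related work

For $k$ known types, Balcan et al. [2015] obtain regret $O(\sqrt{Tn^2k\log nk})$ with full information, and Daskalakis and Syrgkanis [2016] obtain $O(\sqrt{Tk})$. Personnat et al. [2025] give bounds logarithmic in $k$ for known i.i.d. types. Bollini et al. [2026] allow unknown types, provided they are finitely many, i.i.d., and of bounded bit complexity. Balcan, Fragkia, and Harris [2026] characterize learnability when contexts predict which of finitely many known types will arrive. None of these results covers an adversarial sequence from a continuum of types. Dispersion [Balcan et al. 2018] handles such sequences when their discontinuities do not cluster, which we do not assume.

Bounded sensitivities are used by Haghtalab et al. [2022] for a single attacker. Jalota et al. [2024] use resource augmentation in offline security games.

Our upper bounds build on two known ideas. The first is to nudge prices before rounding them, so that a buyer who changes his choice does little harm [Hartline and Koltun 2005; Chawla et al. 2007]. The second is algorithmic chaining [Cesa-Bianchi et al. 2017], especially the one-sided form of Han et al. [2020]. We add an exponential nudge that tolerates unequal sensitivities and respects the resource constraint, and a potential function that bounds its cost at all scales together. Our lower bounds reuse the nested intervals of Balcan et al. [2015]. The constant $1/e$ arises as it does in prior-free pricing [Bergemann and Schlag 2008].

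## 2. PRELIMINARIES

A game has targets $[n]$, with $n\ge2$, and the following components.

- *Strategies.* The achievable coverage vectors form a polytope $\mathcal P\subseteq[0,1]^n$. We assume that $\mathcal P$ contains the unit vectors and is *down-closed*: $0\le q\le p\in\mathcal P$ implies $q\in\mathcal P$. This holds when every target can be covered and subsets of schedules are schedules [Korzhyk et al. 2011].
- *Defender's payoffs.* An attack on $i$ yields $U_d(i,p)=p_iu_d^c(i)+(1-p_i)u_d^u(i)$, where $0\le u_d^u(i)\le u_d^c(i)\le1$. The game is *standard* if a foiled attack is never worse than a successful one, that is, $u_d^c(i)\ge u_d^u(j)$ for all $i,j$. Only Theorem 7.1 needs this condition.
- *Attackers.* A type $a$ has utilities $U_a(i,p)=u_a^u(i)-w_ip_i$, with sensitivities $w_i=u_a^u(i)-u_a^c(i)\ge0$, and a fixed tie-breaking order. Its spread is $\max_iw_i/\min_iw_i$, or $\infty$ if some $w_i=0$. The set $K_C$ contains all types of spread at most $C$.

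Let $b_a(p)$ be the best response of $a$, and let $G_a(p)=U_d(b_a(p),p)$. Writing $y_+=\max\{y,0\}$, define

$$V=\max_{p\in\mathcal P}\min_iU_d(i,p),\qquad\theta=\max_iu_d^u(i),\qquad\Gamma=(\theta-V)_+.$$

An attacker is *confined* to a set of targets if all other targets have sensitivity $1$ and utility so low that he never attacks them.

## 3. PROBLEM FORMULATION

An adversary fixes $a_1,\dots,a_T\in K_C$, where $T\ge2$. The defender knows the game, $T$, and $C$. In round $t$ he chooses $p_t\in\mathcal P$, possibly at random, and receives $G_{a_t}(p_t)$. He then observes $a_t$ (*full information*) or only $b_{a_t}(p_t)$ (*partial information*). For a known $\epsilon\in[0,1)$, the full-information minimax regret is

$$R_T(C,\epsilon)=\inf_{\text{algorithms}}\ \sup_{a_1,\dots,a_T\in K_C}\left(\sup_{p\in(1-\epsilon)\mathcal P}\sum_tG_{a_t}(p)-\mathbb E\sum_tG_{a_t}(p_t)\right).$$

Ordinary regret is the case $\epsilon=0$. For $\epsilon>0$, the benchmark's guards stay home with probability $\epsilon$.

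### 3.1. Methodology

We use two tools from online learning.

**PROPOSITION 1** [Littlestone and Warmuth 1994; Auer et al. 2002]. *With $M$ actions and rewards in $[0,1]$ fixed in advance, expected regret $O(\sqrt{T\log M})$ is achievable if all rewards are revealed after each round. Expected regret $O(\sqrt{TM\log M})$ is achievable if only the chosen action's reward is revealed.*

The second is the usual analysis of Follow the Regularized Leader, applied to a multiscale entropy in the spirit of Bubeck et al. [2018].

**PROPOSITION 2.** *Let each element of a finite set $\Omega$ carry finitely many labels, where label $j$ takes at most $M_j$ values. Let $X_{t,j}:\Omega\to[-1,1]$ depend only on label $j$ and be revealed after round $t$. For any $\eta_j\in(0,1]$, one can choose distributions $\pi_t$ on $\Omega$ online so that, for all $\omega\in\Omega$,*

$$\sum_{t,j}\big(X_{t,j}(\omega)-\mathbb E_{\pi_t}X_{t,j}\big)\le\sum_j\frac{\ln M_j}{\eta_j}+\sum_{t,j}\eta_j\,\mathbb E_{\pi_t}X_{t,j}^2 .$$

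PROOF. Let $\pi^j$ be the law of label $j$ under $\pi$, and let $H$ denote entropy. Choose $\pi_t$ to maximize

$$\Psi_t(\pi)=\sum_{s<t}\sum_j\mathbb E_\pi X_{s,j}+\sum_jH(\pi^j)/\eta_j.$$

Entropy has infinite slope at zero, so $\pi_t$ gives every attainable label positive probability. First-order optimality then yields $\Psi_t(\pi)\le\Psi_t(\pi_t)-\sum_j\mathrm{KL}(\pi^j\|\pi_t^j)/\eta_j$. By the Gibbs variational inequality and $e^x\le1+x+x^2$ for $x\le1$,

$$\mathbb E_\pi X_{t,j}-\frac{\mathrm{KL}(\pi^j\|\pi_t^j)}{\eta_j}\le\frac{\ln\mathbb E_{\pi_t}e^{\eta_jX_{t,j}}}{\eta_j}\le\mathbb E_{\pi_t}\big[X_{t,j}+\eta_jX_{t,j}^2\big].$$

Hence $\max\Psi_{t+1}\le\max\Psi_t+\sum_j\mathbb E_{\pi_t}[X_{t,j}+\eta_jX_{t,j}^2]$. Sum over $t$, using $\max\Psi_1\le\sum_j(\ln M_j)/\eta_j$ and $\max\Psi_{T+1}\ge\sum_{t,j}X_{t,j}(\omega)$. □

## 4. ROUNDING THE OFFLINE OPTIMUM

With a continuum of types, any rounding of a strategy changes some attacker's response. We therefore control *where* attackers move. Throughout this section, $C<\infty$ and $\kappa=1+\ln C$, and we rescale each attacker so that $1\le w_i\le C$.

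**LEMMA 4.1.** *If $i=b_a(q)$ and $i'=b_a(q+\delta)$, then $w_{i'}\delta_{i'}\le w_i\delta_i$.*

PROOF. Add the inequalities $U_a(i,q)\ge U_a(i',q)$ and $U_a(i',q)-w_{i'}\delta_{i'}\ge U_a(i,q)-w_i\delta_i$. □

We will remove coverage from targets where the defender likes to be attacked and add it to the others, in amounts that are exponential in his payoff.

Fix an integer $J\ge1$, a number $0<\tau\le2^{-J}$, and a nondecreasing 1-Lipschitz function $\phi:[0,1]\to[-1,1]$. We call $F_a=\phi\circ G_a$ the *surrogate payoff*.

*Definition 4.2.* Given $p\in\mathcal P$, the *height* of target $i$ is $h_i=\phi(U_d(i,p))$. For $j\in[J]$, set $\lambda_j=2^j\kappa$, $\gamma_j=\tau^22^{-2j-2}e^{-2\lambda_j}$, and

$$m_j(i)=\begin{cases}\tau\,2^{-j-1}e^{\lambda_j(h_i-1)}&\text{if }h_i\ge0,\\ \tau^22^{-j-2}e^{-\lambda_j(h_i+2)}&\text{if }h_i<0.\end{cases}$$

The *chain* of $p$ is the sequence $q^J=p,q^{J-1},\dots,q^0$, where step $j$ produces $q^{j-1}$ from $q^j$ as follows.

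- If $h_i<0$, add $m_j(i)$ to coordinate $i$ and round up to a multiple of $\gamma_j$.
- If $h_i\ge0$, subtract $m_j(i)$, round down to a multiple of $\gamma_j$, and truncate at zero.

We call $p$ *admissible* if its chain lies in $\mathcal P$ and $p_i\ge\tau$ whenever $h_i>0$.

Since $\gamma_j\le2^{-j}m_j(i)$, step $j$ moves coordinate $i$ by at most $(1+2^{-j})m_j(i)$. It moves it by at least $m_j(i)$ unless it is truncated. Thus $\|q^j-p\|_\infty\le\tau$ for all $j$, and if $p$ is admissible, targets of positive height are never truncated.

For $j<J$, the point $q^j$ lies on a grid with at most $(2/\gamma_{j+1})^n$ points in $[0,1]^n$. Since $(2j+5)\ln2\le2^{j+2}$, the logarithm of this number is at most

$$D_j=n\big(2\ln(1/\tau)+2^{j+3}\kappa\big).\tag{1}$$

The next lemma is the core of the argument. Step $j$ can cost about $2^{-j}$, but no single attacker can make the defender pay this net cost at many scales.

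**LEMMA 4.3.** *Let $p$ be admissible, let $a\in K_C$, and let $X_j=F_a(q^j)-F_a(q^{j-1})$. Then $X_j\le3\cdot2^{-j}$ for all $j\in[J]$. Moreover, for every $J'\le J$,*

$$\sum_{j=1}^{J'}2^j\Big(X_j+\tfrac12X_j^2\Big)\le10 .$$

PROOF. Define the potential

$$\Phi_j(i)=\begin{cases}\min\{\ln(C/w_i),\ \lambda_jh_i\}&\text{if }h_i\ge0,\\ \ln w_i&\text{if }h_i<0.\end{cases}$$

It lies in $[0,\ln C]$ and is nondecreasing in $j$. Let $\sigma_j(i)=\lambda_jh_i-\Phi_j(i)$. This is negative if $h_i<0$, and equals $(\lambda_jh_i+\ln w_i-\ln C)_+$ otherwise.

Let $i_j=b_a(q^j)$. We claim that

$$\sigma_j(i_j)\le\sigma_j(i_{j-1})+2^{-j}.\tag{2}$$

Write $i=i_j$, $i'=i_{j-1}$, and $\delta=q^{j-1}-q^j$. By Lemma 4.1, $w_{i'}\delta_{i'}\le w_i\delta_i$. There are three cases.

- If $h_i<0\le h_{i'}$, then $\sigma_j(i)<0\le\sigma_j(i')$.
- If $h_i<0$ and $h_{i'}<0$, both coordinates rise. Hence $w_{i'}e^{-\lambda_jh_{i'}}\le(1+2^{-j})w_ie^{-\lambda_jh_i}$, and taking logarithms gives (2).
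- If $h_i\ge0$, then $\delta_i\le0$, so $\delta_{i'}\le0$ and therefore $h_{i'}\ge0$. If $h_i=0$, then $\sigma_j(i)=0\le\sigma_j(i')$. If $h_i>0$, coordinate $i$ is not truncated. Then $w_i|\delta_i|\le w_{i'}|\delta_{i'}|$ implies $w_ie^{\lambda_jh_i}\le(1+2^{-j})w_{i'}e^{\lambda_jh_{i'}}$, which gives (2).

Because $\|q^j-p\|_\infty\le\tau$, we have $|F_a(q^j)-h_{i_j}|\le\tau$. Together with (2), this yields

$$2^jX_j\le y_j:=\frac{\Phi_j(i_j)-\Phi_j(i_{j-1})+2^{-j}}{\kappa}+2^{j+1}\tau .$$

Here $|y_j|\le3$, which proves the first assertion.

Since $\Phi_{j+1}(i_j)\ge\Phi_j(i_j)$, the potential differences sum to at most $\ln C$. Hence $\sum_{j\le J'}y_j\le1+2^{J+2}\tau\le5$. The function $x+x^2/2$ increases on $[-1,\infty)$, and $X_j\ge-1$. So the sum in the lemma is at most $\sum_{j\le J'}(y_j+2^{-j-1}y_j^2)\le5+\frac92$. □

We still have to pay for the added coverage. One way is to move slightly toward a maximin strategy, which protects the bad targets at the expense of the good ones. An uncovered decoy, however, has no coverage to give up. We therefore let $\phi$ flatten the payoffs between $V$ and $\theta$.

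**LEMMA 4.4.** *Let $\underline v=V-\tau$, $\overline v=V+\Gamma+\tau$, and $\phi(y)=(y-\overline v)_+-(\underline v-y)_+$. Then every $p\in\mathcal P$ is admissible. Moreover, for all $a$ and all $p,q\in\mathcal P$,*

$$G_a(p)-G_a(q)\le F_a(p)-F_a(q)+\Gamma+2\tau .$$

PROOF. The inequality follows from $y-\overline v\le\phi(y)\le y-\underline v$. If $h_i>0$, then $U_d(i,p)>\theta+\tau\ge u_d^u(i)+\tau$, so $p_i>\tau$.

It remains to show that the chain lies in $\mathcal P$. Let $x$ be a maximin strategy. If $h_i<0$, then $U_d(i,p)<U_d(i,x)-\tau$, so $x_i-p_i>\tau$.

Let $\zeta_j=\tau2^{-j-1}e^{-\lambda_j}$. Step $j$ raises each coordinate of negative height by at most $\tau\zeta_j$. It lowers every other coordinate by at least $\zeta_j$, or to zero. With $\zeta=\sum_{l>j}\zeta_l\le1$, we obtain $0\le q^j\le(1-\zeta)p+\zeta x$. Hence $q^j\in\mathcal P$. □

The other way to pay is with extra resources.

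**LEMMA 4.5.** *Let $\epsilon>0$, $J=\lceil\log_2n\rceil$, $\tau=\epsilon/(2n)$, and $\phi(y)=y/2-1$. There is a set $\mathcal E$ of admissible strategies with $\ln|\mathcal E|\le D_J$ and the following property. For every $p\in(1-\epsilon)\mathcal P$, some $q\in\mathcal E$ satisfies $G_a(q)\ge G_a(p)$ for all $a\in K_C$.*

PROOF. Let $\gamma=\frac\tau2(2C)^{1-n}$. Give the targets distinct ranks $r(i)\in\{0,\dots,n-1\}$ in nonincreasing order of $U_d(i,p)$. Let $q_i$ be $p_i+\gamma(2C)^{r(i)}$, rounded up to a multiple of $\gamma$. Then $\delta=q-p$ satisfies

$$\gamma(2C)^{r(i)}\le\delta_i<2\gamma(2C)^{r(i)}\le\tau.$$

If $r(i')>r(i)$, then $\delta_{i'}>C\delta_i$, so by Lemma 4.1 no attacker moves from $i$ to $i'$. Since $q\ge p$, it follows that $G_a(q)\ge G_a(p)$.

Let $\mathcal E$ consist of all these points $q$. Then $\ln|\mathcal E|\le n\ln(1/\gamma)\le n(\ln(1/\tau)+n\kappa)\le D_J$. All heights are negative, so the chain of $q$ lies in $p+[0,\epsilon/n]^n$. This box is contained in $\mathcal P$ by convexity, because $[0,1/n]^n\subseteq\mathcal P$. □

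## 5. UPPER BOUNDS – FULL INFORMATION

The following bounds hold in every game, for every finite $C\ge1$, with absolute constants.

**THEOREM 5.1.** $R_T(C,0)\le\Gamma T+O\big(\sqrt{Tn\log T\log2C}\big)$.

**THEOREM 5.2.** *For $\epsilon>0$,* $R_T(C,\epsilon)\le O\big(\sqrt{Tn(\log(1/\epsilon)+\log n\log2C)}\big)$.

Applying Proposition 1 to $\mathcal E$ would give an extra factor of $n$ in place of $\log n$ under the root. We instead learn a distribution over whole chains, and occasionally play a coarse member of the sampled chain. The gain from doing so is the linear term in Lemma 4.3, and it offsets the variance term in Proposition 2.

**LEMMA 5.3.** *Let $Q$ be a set of admissible strategies, and suppose that $2^J\ge T$ or $\ln|Q|\le D_J$. Let $D=8n\ln(1/\tau)+16n(J+1)\kappa$. There is a full-information algorithm such that, for every sequence in $K_C$ and every $p\in Q$,*

$$\sum_tF_{a_t}(p)-\mathbb E\sum_tF_{a_t}(p_t)\le34\sqrt{DT}.$$

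PROOF. Let $\eta=\sqrt{D/T}$. The claim is trivial if $\eta>1/2$. Otherwise, let $J'$ be the largest $j\le J$ with $2^{j+1}\eta\le1$. If $2^J\ge T$, then $J'<J$. So under either hypothesis, for each $j\le J'$, the point $q^j$ takes at most $e^{D_j}$ values as $p$ ranges over $Q$.

Let $\Omega$ be the finite set of truncated chains $(q^0,\dots,q^{J'})$. Label $0$ is $q^0$, with reward $X_{t,0}=F_{a_t}(q^0)$. Label $j\ge1$ is $(q^{j-1},q^j)$, with reward $X_{t,j}=F_{a_t}(q^j)-F_{a_t}(q^{j-1})$. Set $\eta_j=2^j\eta$. By (1),

$$\sum_j(\ln M_j)/\eta_j\le\sum_j2D_j/\eta_j\le D/\eta.$$

In round $t$ the algorithm does the following.

1. Draw a chain from the distribution $\pi_t$ of Proposition 2.
2. Independently draw a level $\Lambda\in\{0,\dots,J'\}$ with $\Pr[\Lambda<j]=2^{j+1}\eta$ for $1\le j\le J'$.
3. Play $q^\Lambda$.

Given the chain, the expected surrogate payoff is $\sum_{j\ge0}X_{t,j}-2\eta\sum_{j\ge1}2^jX_{t,j}$. By Proposition 2 and Lemma 4.3, the surrogate regret against the point $q^{J'}$ of any chain is at most

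$$\frac D\eta+\eta\sum_t\mathbb E_{\pi_t}\Big[X_{t,0}^2+2\sum_{j=1}^{J'}2^j\big(X_{t,j}+\tfrac12X_{t,j}^2\big)\Big]\le\frac D\eta+21\eta T.$$

If $J'=J$, then $q^{J'}=p$. Otherwise, Lemma 4.3 gives $F_a(p)-F_a(q^{J'})\le3\cdot2^{-J'}\le12\eta$. The total is at most $D/\eta+33\eta T=34\sqrt{DT}$. □

PROOF OF THEOREM 5.1. Take $J=\lceil\log_2T\rceil$, $\tau=2^{-J}$, $Q=\mathcal P$, and $\phi$ as in Lemma 4.4. By Lemmas 4.4 and 5.3, the regret is at most $\Gamma T+2+34\sqrt{DT}$, where $D=O(n\kappa\log T)$. □

PROOF OF THEOREM 5.2. Take the parameters of Lemma 4.5 and $Q=\mathcal E$. Payoff differences are twice the surrogate differences. So the regret is at most $68\sqrt{DT}$, where $D=O(n\log(1/\epsilon)+n\kappa\log n)$. □

## 6. UPPER BOUNDS – PARTIAL INFORMATION

Our rounded strategies do not depend on the attackers, so the defender can use them without ever seeing a type.

**THEOREM 6.1.** *Fix a game and $C<\infty$. With partial information, the minimax regret is at most $\Gamma T+o(T)$ for $\epsilon=0$. For each fixed $\epsilon>0$, it is at most $O(\sqrt T)$.*

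PROOF. The attacked target determines $G_{a_t}(p_t)$, so the second part of Proposition 1 applies. For $\epsilon>0$, use the action set $\mathcal E$.

For $\epsilon=0$, fix $J$, let $\tau=2^{-J}$, and take $\phi$ as in Lemma 4.4. Use the finite action set $\{q^{J-1}:p\in\mathcal P\}$. By Lemmas 4.3 and 4.4, $G_a(p)-G_a(q^{J-1})\le\Gamma+5\cdot2^{-J}$. The average regret therefore has limit superior at most $\Gamma+5\cdot2^{-J}$, and $J$ is arbitrary. □

## 7. LOWER BOUNDS

Each construction below draws a random sequence of attackers independently of the defender's play. By averaging, a lower bound on expected regret is then a lower bound on $R_T$.

### 7.1. The Decoy Gap Is Unavoidable

**THEOREM 7.1.** *In every standard game, $R_T(C,0)\ge\Gamma T$ for all $C\ge1$ and all $T$.*

PROOF. Repeating a single attacker shows that $R_T(C,0)\ge0$, so assume $\Gamma>0$. Let $g$ be a target with $u_d^u(g)=\theta$, and fix $V'\in(V,\theta)$. Let $y_i$ be the least coverage for which $U_d(i,y)\ge V'$. It exists because $u_d^c(i)\ge\theta$. Then $y_g=0$ and $y\notin\mathcal P$, and $U_d(i,y)=V'$ whenever $y_i>0$.

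We first find two targets that compete for resources. Write $y_S$ for $y$ with the coordinates outside $S$ set to zero, and choose a minimal $S$ with $y_S\notin\mathcal P$. Then $y$ is positive on $S$, and $|S|\ge2$. Say $1,2\in S$. Let $z(s,u)$ be $y_S$ with its first two coordinates replaced by $s$ and $u$, and let

$$\psi(s)=\max\{u:z(s,u)\in\mathcal P\}.$$

By minimality of $S$, the domain of $\psi$ contains $[0,y_1]$, and $\psi(0)\ge y_2>\psi(y_1)$. The function $\psi$ is concave and continuous. Pick $s_0\in(0,y_1)$ with $\psi(s_0)<y_2$. By concavity, $\psi$ is strictly decreasing from $s_0$ on.

Let $I_0=[s_0,y_1]$, and let $I_t=[s,s']$ be a uniformly random one of the $M$ equal subintervals of $I_{t-1}$. Put $r=z(s,\psi(s'))$, so that $r\le y$ and $r_g=0$. Attacker $a_t$ is confined to $S\cup\{g\}$, has utilities $r_i-p_i$, and breaks ties in favor of $g$. His spread is $1$.

For $s^*\in I_T$, the strategy $z(s^*,\psi(s^*))$ dominates every round's $r$ and leaves $g$ uncovered. All attackers then choose $g$, so this strategy earns $\theta T$.

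Now consider the defender's strategy $p$ in round $t$. If $p\ge r$, then $p_1\ge s$, and down-closedness gives $\psi(p_1)\ge p_2\ge\psi(s')$. Thus $p_1\in I_t$, which has probability at most $2/M$. If $p\not\ge r$, the attacker chooses some $i\in S$ with $p_i<r_i\le y_i$, and the defender earns at most $V'$.

The expected regret is therefore at least $(\theta-V'-2/M)T$. Let $M\to\infty$ and $V'\to V$. □

### 7.2. The Rate with Extra Resources Is Tight

**THEOREM 7.2.** *Let $n\ge64$, $2\le C<\infty$, $0<\epsilon\le1/4$, and $T\ge n^4\log_2(C/\epsilon)$. There is a game with $n$ targets in which*

$$R_T(C,\epsilon)=\Omega\Big(\sqrt{Tn\big(\log(1/\epsilon)+\log n\log C\big)}\Big).$$

PROOF. We give one game for each of the two terms. In both, the defender's payoff depends only on the attacked target, and ties are broken in his favor. Leftover rounds use an attacker confined to one target and contribute no regret.

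*Stages.* Some targets carry an interval. A *stage* for such a target consists of $\ell$ i.i.d. rounds. Let $r^-$ be the top of the interval's lowest quarter, and let $r^+$ be the bottom of its highest quarter. With probability $\rho$ the attacker is a *test*, which is an *up-test* or a *down-test* with equal probability. Winning a test improves the defender's payoff by a *stake* in $[\frac14,1]$, drawn independently of the direction.

After the stage, the interval is replaced by its highest quarter if the up-tests had the larger total stake, and by its lowest quarter otherwise. The benchmark will win all tests of that direction. The defender will earn, in expectation, no more than if he won half of all stakes.

The stage's expected regret is then at least $\frac12\mathbb E|Y|$, where $Y$ is the signed sum of the stakes. Suppose $\rho\ell\ge1$. Then $v=\mathbb EY^2\ge\rho\ell/16\ge1/16$, and $\mathbb EY^4\le v+3v^2\le19v^2$. Hölder's inequality gives $\mathbb E|Y|\ge\sqrt{v/19}$. So the stage contributes regret at least

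$$\sqrt{\rho\ell}/36.\tag{3}$$

*The first game.* Target $g$ pays $1$ and all others pay $0$. There are $m=\lfloor(n-1)/2\rfloor$ pairs $(i,i')$ of targets other than $g$, and each pair shares one guard. Every remaining target has its own guard.

Each $i$ starts with the interval $[0,1-\epsilon]$ and gets $d=\lfloor\log_4(1/\epsilon)\rfloor$ stages, with $\rho=1$ and $\ell=\lfloor T/(md)\rfloor$. The tests are as follows, and each is won if $g$ is attacked.

- The up-test is confined to $g,i$, with utilities $-p_g$ and $r^+-p_i$.
- The down-test is confined to $g,i'$, with utilities $-p_g$ and $1-\epsilon-r^--p_{i'}$.

Winning both requires $p_i+p_{i'}\ge1-\epsilon+r^+-r^-$. This is impossible, because $r^+-r^-\ge2(1-\epsilon)4^{-d}>\epsilon$. The benchmark puts each $p_i$ in its final interval, sets $p_{i'}=1-\epsilon-p_i$, and covers nothing else. By (3), the regret is $\Omega(md\sqrt\ell)=\Omega(\sqrt{Tn\log(1/\epsilon)})$.

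*The second game.* Let $\mathcal P=[0,1]^n$ and write $z(i)=p_i-\frac14$, so that $|z(i)|\le1$. Let $J=\lfloor\log_2n\rfloor-5$, $L_j=2^{j+2}$, and $c=\lfloor\log_2C\rfloor$. There are $4L_J\le n/2$ targets with payoffs $\frac12\pm(\frac14+\frac l{8L_J})$, for $l\in[2L_J]$. All other targets pay $\frac12$. We call $m=\lfloor n/2\rfloor$ of them *middle* targets, and give each the initial interval $[0,\frac14]$.

There are $J$ phases. In phase $j$, write $L=L_j$ and $s_l=\frac14+\frac l{8L}$ for $l\in[2L]$. Let $A_l$ and $B_l$ be the targets that pay $\frac12+s_l$ and $\frac12-s_l$. Each middle target $i$ gets $d_j=2^{j-1}c$ stages, with $\rho=1/(32L)$ and $\ell=\lfloor T/(Jmd_j)\rfloor$. The assumption on $T$ ensures that $\rho\ell\ge1$.

Fix such a stage, and let $\delta$ be a quarter of the length of the current interval. Then $r^+-r^-=2\delta$ and

$$\delta\ge4^{-1-(2^j-1)c}\ge C^{-L/2}.$$

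A test draws $l$ uniformly from $[L]$ and has stake $s_l$.

- The up-test is confined to $A_l,i$, with utilities $-z(A_l)$ and $r^+-z(i)$. It is won if and only if $z(i)\ge r^++z(A_l)$.
- The down-test is confined to $i,B_l$, with utilities $r^--z(i)$ and $-z(B_l)$. It is won if and only if $z(i)\le r^-+z(B_l)$.

The remaining attackers make it costly to move $z(A_l)$ and $z(B_l)$ away from zero. With probability $1-\rho$, the attacker is drawn uniformly from the following $4L$ types, where $l\in[2L]$.

- Type $\alpha_l$ is confined to $A_1,\dots,A_l$. His utilities are $-z(A_l)$, and $-Cz(A_{l'})$ for $l'<l$. He *stays* at $A_l$ if and only if $z(A_l)\le Cz(A_{l'})$ for all $l'<l$.
- Type $\beta_l$ is confined to $B_l,\dots,B_{2L}$. His utilities are $-Cz(B_l)$, and $-z(B_{l'})$ for $l'>l$. He *stays* at $B_l$ if and only if $Cz(B_l)\le z(B_{l'})$ for all $l'>l$.

A type that does not stay *falls*, which costs the defender at least $1/(8L)$. For $l\le L$, call $A_l$ *loose* if $z(A_l)\le-\delta$, and call $B_l$ loose if $z(B_l)\ge\delta$. A strategy can win both tests with index $l$ only if $A_l$ or $B_l$ is loose.

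We claim that if $\nu$ targets are loose, then at least $\nu/2$ types fall. First suppose some $A_l$ is loose. The successive staying types among $\alpha_{L+1},\dots,\alpha_{2L}$ then have $z$-values at most $-C\delta,-C^2\delta,\dots$. Since $|z|\le1$, at most $L/2$ of them stay, so at least $L/2$ fall.

On the other side, either $\beta_l$ falls for every loose $B_l$, or $\beta_l$ stays for some loose $B_l$. In the latter case, the successive staying types among $\beta_{L+1},\dots,\beta_{2L}$ have $z$-values at least $C\delta,C^2\delta,\dots$. Again at least $L/2$ fall. Each side has at most $L$ loose targets, so the claim follows.

Compare a strategy having $\nu$ loose targets with the baseline in which all types stay and half of the stakes are won. Its expected gain on tests is at most $\rho\cdot\frac\nu{2L}\cdot\frac12=\frac\nu{128L^2}$. Its expected loss from falls is at least $\frac12\cdot\frac{\nu/2}{4L}\cdot\frac1{8L}=\frac\nu{128L^2}$. So no strategy beats the baseline.

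The benchmark puts $z(i)$ in the final interval of each middle target and sets $z=0$ elsewhere. It lies in $[0,\frac12]^n\subseteq(1-\epsilon)\mathcal P$, makes all types stay, and wins the tests of the better direction in every stage. By (3), phase $j$ contributes $\Omega(md_j\sqrt{\rho\ell})=\Omega(\sqrt{Tmc/J})$. The $J$ phases together give $\Omega(\sqrt{Tn\log n\log C})$. □

### 7.3. Unbounded Spread

**THEOREM 7.3.** *Let $n\ge3$, $0<\epsilon<1$, and $\mu_n=(1-\frac1{n-1})^{n-1}$. In every game, $R_T(\infty,\epsilon)\le\mu_nT+O(\sqrt{Tn\log(nT/\epsilon)})$. In some game, $R_T(\infty,\epsilon)\ge\mu_nT$.*

PROOF. Write $m=n-1$.

*Upper bound.* Let $\gamma=\min\{\epsilon/n,1/T\}$, and apply Proposition 1 to $\mathcal P\cap\gamma\mathbb Z^n$. It suffices to show that for each sequence and each $p\in(1-\epsilon)\mathcal P$, some grid point has average payoff at most $\mu_n+\gamma$ below that of $p$.

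Order the targets so that $v_i=U_d(i,p)$ is nonincreasing, and subtract $v_n$ from all payoffs. Let $f_s$ be the fraction of attackers who choose a target in $[s]$ under $p$. Round $p$ down on $[s]$ and up elsewhere. The result is in $\mathcal P$. Since tie-breaking orders are fixed, those attackers remain in $[s]$. So some grid point has average payoff at least $Z-\gamma$, where $Z=\max_{s\le m}v_sf_s$.

If $Z=0$, the average payoff of $p$ is also $0$. Otherwise, put $\tilde f_s=\max\{f_s,Z\}$, so that $v_s\tilde f_s\le Z$. The average payoff of $p$ is

$$\sum_{s=1}^m(v_s-v_{s+1})f_s\le v_1\tilde f_1+\sum_{s=2}^mv_s(\tilde f_s-\tilde f_{s-1})\le Z+Z\sum_{s=2}^m\Big(1-\frac{\tilde f_{s-1}}{\tilde f_s}\Big).$$

The ratios have product at least $Z$. By the AM–GM inequality, the last term is at most $(m-1)r^{m-1}(1-r)$, where $r=Z^{1/(m-1)}$. This is largest at $r=1-1/m$, where it equals $\mu_n$.

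*Lower bound.* Let $\mathcal P=[0,1]^n$ and $r=1-1/m$. Regardless of coverage, target $i\le m$ pays $r^{i-1}$ and target $n$ pays $0$.

Start from the cube $[0,1-\epsilon]^m$. In each round, pass to a uniformly random one of its $M^m$ equal subcubes, written $\prod_l[c_l,c_l+\gamma]$. Independently, draw $i\in[m]$ with $\Pr[i\le s]=r^{m-s}$ for $s\in[m]$. Let $W=2/\gamma$. The attacker is confined to $\{i,\dots,n\}$ and favors $i$ in ties. His utility is $W^i(c_i+\gamma-p_i)$ at $i$, it is $W^l(c_l-p_l)$ at each $i<l\le m$, and it is $0$ at $n$.

A point of the final cube, with $p_n=0$, makes each attacker choose his own $i$. Its expected payoff per round is $\mathbb E\,r^{i-1}=r^{m-1}+\mu_n$.

With probability at least $1-3m/M$, each of the defender's coordinates $p_l$, for $l\le m$, is at distance at least $\gamma$ from $[c_l,c_l+\gamma]$. In that case, the utility of $l\in\{i,\dots,m\}$ lies in $[\gamma W^l,W^l]$ if $p_l<c_l$, and is negative otherwise. Let $s$ be the largest $l\le m$ with $p_l<c_l$, or $0$ if there is none. The attacker chooses $s$ if $i\le s$, and $n$ otherwise.

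The index $i$ is independent of $p$ and of the cube, and $r^{s-1}\Pr[i\le s]=r^{m-1}$ for all $s\in[m]$. So the defender's expected payoff is at most $r^{m-1}+3m/M$. Let $M\to\infty$. □

## 8. DISCUSSION

**Resources versus information.** Suppose that $u_d^c(i)-u_d^u(i)\ge\Delta>0$ for all $i$. The proof of Lemma 4.5 then gives $G_a(q)\ge G_a(p)+\Delta\gamma$, with $\gamma$ independent of $T$. Hence $R_T(C,\epsilon)\to-\infty$ for all $C<\infty$ and $\epsilon>0$. A defender with no list and any positive edge eventually beats the best fixed strategy chosen with hindsight. This echoes the theorem of Bulow and Klemperer [1996] for auctions.

**On the power of the adversary.** The distributions $\pi_t$ depend only on past types, and the bound in Lemma 5.3 holds for each sequence separately. So Theorems 5.1 and 5.2 also hold against an adaptive adversary who sees everything except the current round's draw.

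**What remains open.** Our algorithms take exponential time. Theorem 6.1 gives the optimal leading term in standard games, but its lower-order terms are not polynomial in $n$. We do not know whether the factor $\log T$ in Theorem 5.1 is needed. For nonstandard games, we have shown only that the price is at most $\Gamma$.
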